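\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\begin{frontmatter}
\title{The information for an axis of symmetry of a log-concave distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, for each log-concave distribution in $\RR^d$, how accurately an isolated axis of symmetry can be estimated from $n$ observations when the shape of the distribution is unknown. The answer is an explicit norm. Its square is the Fisher information of the region of halfspace depth at least $1/n$, plus a term carried by the layer of depth about $1/n$. No procedure can resolve a displacement of the axis that is small in this norm, and a single estimator has an error that is bounded in it. The two bounds match in every direction, without logarithmic factors. They also hold for mirrors and centers of symmetry.
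\end{abstract}

\begin{keyword}
axial symmetry \sep adaptive estimation \sep halfspace depth \sep local minimax rate \sep log-concavity
\MSC[2020] 62H12 \sep 62G05 \sep 62C20
\end{keyword}
\end{frontmatter}

\section{Introduction}

An axis of symmetry is a finite-dimensional feature of an otherwise unknown distribution. In shape analysis it is estimated from points sampled inside a region. One then expects much of the information to lie near the boundary, which is itself unknown.

Cholaquidis, Fraiman, Hern\'andez-Banadik and Nagy \cite{CFHN} estimate the set of axes by comparing projected distribution functions. They prove consistency in the plane. They give no rate, and they leave open whether their implementation recovers the number of axes. Under an eigenvalue gap, principal components give the rate $n^{-1/2}$, on which the test in \cite{CCFH} is built. Neither result says what accuracy is possible. In the simulations of \cite{CFHN}, the axes of a square are estimated less accurately than those of a Gaussian law. We will see that the optimal rates are $n^{-1}$ for the square and $n^{-1/2}$ for the Gaussian.

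On the line, the corresponding question is Stein's problem of estimating a center of symmetry \cite{Stein}. When the Fisher information is finite, ignorance of the density costs nothing asymptotically \cite{Stone,Laha}. Finite-sample and non-regular versions appear in \cite{GLP,KXZ}. For log-concave laws, Compton and Valiant \cite{CV} attain the known-density rate up to logarithms and ask about higher dimensions. Wang and Gao \cite{WG} remove the logarithms on the line.

We answer the question for every log-concave distribution in every dimension $d\geq2$, with both the position and the direction of the axis unknown. The right benchmark is in general neither the Fisher information nor the known-density rate. It is the quantity $I_n$ of Definition~\ref{def:info}, which can be computed for each distribution and each direction of displacement. For example, take the uniform law on $\{|x_1|^b+|x_2|^b\leq1\}$, $b>2$. The rate for the offset of a coordinate axis changes regime at $b=5$, and the rate for its angle changes regime at $b=11$.

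Our geometric tools adapt the Macbeath regions and cap estimates of \cite{ELR,BL} to log-concave laws; see \cite{NSW} for the relation between floating bodies and depth. Random perturbations of a boundary give the lower bounds for volume estimation \cite{Gayraud,BR}, and we use a prior of a related kind. The last step of our estimator is a one-step correction with an estimated score, as in \cite{Stone,Bickel}.

Section~\ref{sec:setup} defines $I_n$ and states the main result (Theorem~\ref{thm:main}). Section~\ref{sec:theory} develops the geometry and proves the lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:ex} computes examples.

\section{Setup and motivation}\label{sec:setup}

Let $X$ have law $P$ on $\RR^d$, $d\geq2$, with an upper semicontinuous log-concave density $f=e^{-\varphi}$. Write $\Omega$ for the interior of its support. Fix $0\leq q\leq d-1$, and let $\mathcal R$ be the manifold of orthogonal reflections across affine subspaces of dimension $q$. Axial symmetry is the case $q=1$, where $Rx=c+(2uu^\top-\mathrm I_d)(x-c)$ with $|u|=1$. The cases $q=d-1$ and $q=0$ are mirror and central symmetry. In all cases we call the elements of
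\[
\mathcal U=\{R\in\mathcal R:RX\eqd X\}
\]
axes. We write $|\cdot|$ for the Euclidean norm of a vector, or of the coefficients of an affine map.

The halfspace depth $D(x)$ is the smallest mass of a closed half-space containing $x$. Put $E_s=\{s\leq D<2s\}$. For $x\in\Omega$, let $\|\cdot\|_x$ be the norm with unit ball
\[
M_x=\{z:f(x+z)\geq f(x)/e\ \text{ and }\ f(x-z)\geq f(x)/e\}.
\]
For a uniform law, $1/\|z\|_x$ is the largest $t$ for which both $x+tz$ and $x-tz$ lie in the support.

\begin{definition}\label{def:info}
For an affine map $\xi:\RR^d\to\RR^d$ and $n\geq10$, set
\[
J_s(\xi)=\int_{E_s}\|\xi(x)\|_x^2\,dP(x),\qquad
I_n(\xi)=n\int_{D\geq1/n}(\xi\cdot\nabla\varphi)^2\,dP+nJ_{1/n}(\xi).
\]
Given $R_0\in\mathcal U$, put $\rho_n(R,R')=I_n\bigl((R-R')\circ R_0\bigr)^{1/2}$.
\end{definition}

Since $I_n^{1/2}$ is a norm, $\rho_n$ is a metric. To interpret the second term, think of $E_{1/n}$ as divided into cells of shape $M_x$, each holding about one observation. The data locate the edge of the distribution only to within one cell. The second term adds the squared displacements caused by $\xi$, each measured in units of its own cell.

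A rate at one distribution has meaning only if it is also required of nearby distributions. We use a small neighborhood, in which only points of depth below $1/n$ are removed.

\begin{definition}
Let $\mathcal P_n$ be the family of laws $P_L=P(\cdot\mid L)$, where $L$ is closed and convex, $R_0L=L$ and $L\supseteq\{D\geq1/n\}$. Let $\mathfrak N_n$ be the family of pairs $(Q,R_Q)$, where $Q$ is the image of some $P_L\in\mathcal P_n$ under an isometry $g$ with $|g-\id|\leq n^{-1/2}$, and $R_Q=gR_0g^{-1}$.
\end{definition}

Each such $Q$ is log-concave with axis $R_Q$, and $(P,R_0)\in\mathfrak N_n$. If $P$ is uniform on a convex body, then so is $Q$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is an estimator $\widehat{\mathcal U}_n$, whose values are finite subsets of $\mathcal R$ and whose construction depends only on $d$, $q$ and $\delta$, such that the following holds for every log-concave $P$.
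\begin{itemize}
\item[(i)] If $R_0$ is an isolated point of $\mathcal U$, there are a neighborhood $\Theta$ of $R_0$ and $C_P<\infty$ with this property. For all large $n$ and all $(Q,R_Q)\in\mathfrak N_n$, with $Q^n$-probability at least $1-\delta$, the set $\widehat{\mathcal U}_n\cap\Theta$ is a single point $\widehat R$, and
\[
\rho_n(\widehat R,R_Q)\leq C_P.
\]
\item[(ii)] For such $R_0$ there is $c_P>0$ such that, for all large $n$, every estimator $R_n^*$ satisfies
\[
\sup_{(Q,R_Q)\in\mathfrak N_n}Q^n\{\rho_n(R_n^*,R_Q)\geq c_P\}\geq1/3.
\]
\item[(iii)] If $\mathcal U$ is finite, possibly empty, then $P^n\{\#\widehat{\mathcal U}_n=\#\mathcal U\}\to1$.
\end{itemize}
\end{theorem}

The estimators in (ii) may depend on $P$. We assume no smoothness of the density or its support, and nothing about the eigenvalues of the covariance matrix.

Throughout, $c$, $C$ and the constants implicit in $\asymp$ depend only on $d$, unless stated otherwise. Subscripts indicate further dependence; $c_P$ and $C_P$ may depend on $P$, $R_0$ and $\delta$.

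\section{Theoretical results}\label{sec:theory}

\subsection{Depth and local geometry}

We use the following standard facts. The density satisfies $f(x)\leq b_0e^{-|x|/b_0}$ for some $b_0$. Projections of $P$ have log-concave densities and survival functions \cite{Prekopa}, so $\log D$ is concave. The depth is continuous, is positive exactly on $\Omega$, and vanishes at infinity. Finally, a half-space containing the mean of a log-concave law has mass at least $1/e$ \cite{LV}. Applied to $P(\cdot\mid H)$, this shows that a half-space $H$ of positive mass satisfies
\begin{equation}\label{eq:grun}
P(H)/e\leq\max_{x\in H}D(x)\leq P(H).
\end{equation}

Convexity of $\varphi$ gives
\begin{equation}\label{eq:lip}
|\varphi(x+z)-\varphi(x)|\leq\|z\|_x\qquad(z\in M_x).
\end{equation}
Hence $|\nabla\varphi(x)\cdot z|\leq\|z\|_x$ and $\varphi(x+z)\geq\varphi(x)-\|z\|_x$ for all $z$.

By John's theorem, there are affine coordinates with origin $x$ in which $M_x$ lies between the balls of radii $1$ and $\sqrt d$. We call them \emph{normalized at $x$}. Let $M_x^+$ denote any half of $M_x$ cut off by a hyperplane through the origin. In normalized coordinates it contains a ball of radius $1/2$. So every affine map $h$ into a normed space satisfies, for $0<\lambda\leq1\leq T$,
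\begin{equation}\label{eq:aff}
\sup_{x+TM_x}\|h\|\leq\frac{CT}{\lambda}\cdot\frac1{\vol(\lambda M_x^+)}\int_{x+\lambda M_x^+}\|h(y)\|\,dy.
\end{equation}
For $A\geq1$, let $\Gamma_A(x)$ be the union of the half-spaces $H\ni x$ with $P(H)\leq AD(x)$.

\begin{lemma}\label{lem:geo}
Let $x,y\in\Omega$ and $A\geq1$.
\begin{itemize}
\item[(a)] If $\|y-x\|_x\leq1/6$, then $M_x/3\subseteq M_y\subseteq3M_x$.
\item[(b)] $D(x)\asymp f(x)\vol(M_x)$.
\item[(c)] If $x+z\in\Gamma_A(x)$, then $f(x+z)\leq CA^2f(x)e^{-\|z\|_x/(CA)}$.
\item[(d)] If a half-space $H$ contains $x$ and $y$, and $P(H)\leq A\min\{D(x),D(y)\}$, then $y+M_y\subseteq x+CA^CM_x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\|y-x\|_x\leq1/2$, then $\varphi\leq\varphi(y)+3/2$ on $y+M_x/2$ by \eqref{eq:lip}. Convexity gives $M_x/3\subseteq M_y$. If $\|y-x\|_x\leq1/6$, it follows that $\|x-y\|_y\leq1/2$, and we may exchange $x$ and $y$.

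For the rest, take $x=0$ and $K=\{f\geq f(0)/e\}$, so that $M_0=K\cap(-K)$.

(b) Every half-space containing $0$ contains a half of $M_0$. This gives the lower bound. Let $v$ be the centroid of the polar body $K^\circ$. Minkowski's inclusion $v-K^\circ\subseteq d(K^\circ-v)$ gives
\[
\pm K^\circ\subseteq K^\circ-K^\circ\subseteq(d+1)(K^\circ-v).
\]
Taking support functions, we get $\|z\|_0\leq(d+1)(1-v\cdot z)$ for $z\in K$. Thus the points of $K$ in $H=\{v\cdot z\geq0\}$ have norm at most $d+1$. By convexity, $\varphi(z)\geq\varphi(0)+\|z\|_0/(d+2)$ for $z\in H$ with $\|z\|_0\geq d+2$. On the rest of $H$ we have $f\leq e^{d+2}f(0)$. Integration gives $D(0)\leq P(H)\leq Cf(0)\vol(M_0)$.

(c) Let $H$ contain $0$ and $z$, with $P(H)\leq AD(0)$, and take $M_0^+\subseteq H$. On $(z+M_0^+)/2\subseteq H$ the density is at least $(f(z)f(0)/e)^{1/2}$. By (b), $f(z)\leq CA^2f(0)$. If $z\in K$, the convex hull of $z$ and $M_0^+$ lies in $H\cap K$ and has volume at least $c\|z\|_0\vol(M_0)$. Hence $\|z\|_0<C_1A$ on $H\cap K$. Convexity along rays gives $f(z)\leq f(0)e^{-\|z\|_0/(C_1A)}$ when $z\in H$ and $\|z\|_0\geq C_1A$. The two bounds prove (c).

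(d) By (b) and (c), $\int_H\|z\|_0\,dP(z)\leq CA^CD(0)$. Some $y+M_y^+$ lies in $H$. On it $f\geq f(y)/e$, and $f(y)\vol(M_y)\geq cD(y)\geq cD(0)/A$. The average of $\|z\|_0$ over $y+M_y^+$ is therefore at most $CA^C$. Apply \eqref{eq:aff}.
\end{proof}

By (a), (b) and \eqref{eq:lip}, the concave function $\log D$ has bounded oscillation on $x+M_x/6$. It is therefore $C$-Lipschitz for $\|\cdot\|_x$ on $x+M_x/12$. Fix $\kappa=\kappa(d)\leq1/12$ so that
\[
\tfrac45D(x)\leq D\leq\tfrac54D(x)\quad\text{on the cell }B_x=x+\kappa M_x.
\]
Then $P(B_x)\asymp D(x)$. Write $\langle h\rangle_x$ for the $P$-average of $h$ over $B_x$. We have $y\in B_x$ whenever $x\in y+\kappa M_y/3$, so Fubini's theorem gives
\begin{equation}\label{eq:avg}
\int h\,dP\leq C\int\langle h\rangle_x\,dP(x)\qquad(h\geq0).
\end{equation}
For affine $\xi$, put $\beta_\xi(x)=\sup_{y\in x+M_x}\|\xi(y)\|_x$. This function varies by a bounded factor on each cell. By \eqref{eq:aff}, for every half-space $H\ni x$,
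\begin{equation}\label{eq:beta}
D(x)\beta_\xi(x)^j\leq C\int_{B_x\cap H}\|\xi(y)\|_y^j\,dP(y),\qquad j=1,2.
\end{equation}

\begin{lemma}\label{lem:layers}
There is $\nu=\nu(d)$ such that, for $0<s\leq1/10$, $s'>0$ and affine $\xi$,
\begin{align}
\int_{E_{s'}}\beta_\xi^2\,dP&\leq C\max\{s/s',s'/s\}^{\nu}J_s(\xi),\label{eq:doubling}\\
\int_{E_{s'}}\|\xi(x)\|_x\,dP(x)&\leq C_{b_0}|\xi|.\label{eq:budget}
\end{align}
Moreover, $J_{s'}(\xi)\leq C_{b_0}|\xi|^2/s'$ and $I_n(\xi)\leq C_{b_0}n^2|\xi|^2$.
\end{lemma}

\begin{proof}
Put $A=5\max\{s/s',s'/s\}$ and let $x\in E_{s'}$. Choose a half-space $H\ni x$ of mass $\max\{D(x),5s\}$. By \eqref{eq:grun} and continuity, it contains a point $y$ of depth $3s/2$, and $B_y\subseteq E_s$. Lemma~\ref{lem:geo}(d), used in both directions, gives $\beta_\xi(x)\leq CA^C\beta_\xi(y)$. Every $z\in B_y\cap H$ has $x\in\Gamma_A(z)$. Hence \eqref{eq:beta} at $y$ gives
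\[
s\,\beta_\xi(x)^2\leq CA^C\int_{E_s}\|\xi(z)\|_z^2\,\ind\{x\in\Gamma_A(z)\}\,dP(z).
\]
Integrate in $x$ and use $P(\Gamma_A(z))\leq CA^Cs$, from Lemma~\ref{lem:geo}(b),(c). This proves \eqref{eq:doubling}.

A line parallel to the coordinate vector $e_i$ meets $E_{s'}$ in at most two intervals. Each lies in a half-space disjoint from the open convex set $\{D>2s'\}$. By \eqref{eq:grun}, this half-space has mass at most $2es'$. By Lemma~\ref{lem:geo}(d), the length of the interval is at most $C/\|e_i\|_x$ for each of its points $x$. Therefore
\[
\int_{E_{s'}}(1+|x|)\|e_i\|_x\,dP\leq C\int_{e_i^\perp}\sup_{x\in y+\RR e_i}(1+|x|)f(x)\,dy\leq C_{b_0}.
\]
Summing over $i$ proves \eqref{eq:budget}. Now \eqref{eq:beta} gives $\|\xi(x)\|_x\leq C_{b_0}|\xi|/D(x)$, and the bound on $J_{s'}$ follows. Finally, $I_n\leq2n\sum_{k\geq0}J_{2^k/n}$.
\end{proof}

In particular, changing $n$ by a bounded factor changes $I_n$ by a bounded factor. We also need an averaged Taylor bound. For $0<u\leq1$, put
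\[
\omega(y,u)=\sup_{\|z\|_y\leq u}\{\varphi(y+z)-\varphi(y)-\nabla\varphi(y)\cdot z\}.
\]
The ratio $\omega(y,u)/u$ is nondecreasing in $u$ and is at most $2$. Furthermore,
\begin{equation}\label{eq:omega}
\langle\omega(\cdot,u)\rangle_x\leq Cu^2.
\end{equation}
To see this, we may take $u$ small and normalize at $x$. By convexity, $\omega(y,u)$ is at most the sum of the remainders at the vertices $z=\pm Cue_i$ of a cross-polytope containing $uM_y$. Each remainder is at most $z\cdot(\nabla\varphi(y+z)-\nabla\varphi(y))$. Since $\nabla\varphi$ is bounded on $x+M_x/6$, the integral of this expression along a chord of $B_x$ parallel to $z$ is at most $Cu^2$.

\subsection{A lower bound in every direction}

Write $R_0x=c+O(x-c)$, with $O$ a symmetric orthogonal matrix. The infinitesimal motions of this axis form the space
\[
\mathcal T=\{\xi(x)=A(x-c)+v:\ A^\top=-A,\ AO=-OA,\ Ov=-v\}.
\]
Let $e^{t\xi}$ be the flow of $\xi\in\mathcal T$, which consists of isometries. The map $\xi\mapsto e^{\xi}R_0e^{-\xi}=e^{2\xi}R_0$ is a chart of $\mathcal R$ near $R_0$. Since $\xi(R_0x)=-O\xi(x)$, the derivative along $\xi$ of an $R_0$-invariant function changes sign under $R_0$.

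\begin{theorem}\label{thm:lower}
Let $R_0\in\mathcal U$ and $n\geq10$. There is a mixture of the laws $Q^n$, $Q\in\mathcal P_n$, such that for every $\xi\in\mathcal T$, applying $e^\xi$ to all observations changes the mixture by at most $C\,I_n(\xi)^{1/2}$ in total variation.
\end{theorem}

\begin{proof}
Put $s=e^{-2}/n$. At a point $x$ of depth $s$, write a half-space of minimal mass as $\{\ell_x\geq0\}$, with $\ell_x$ affine and $\ell_x(x)=0$. Scale $\ell_x$ so that $\ell_x(X)$ has hazard rate $1$ at $0$. Log-concavity gives $P(\ell_x\geq u)\leq se^{-u}$ for all $u$, and hence $D\leq se^{-\ell_x}$. The hazard rate is nondecreasing, so the density of $\ell_x(X)$ is at most $1/n$ on $[-2,-1]$. If $D(y)\geq s$, then $\ell_x\leq1$ on $B_y$. Consequently,
\begin{equation}\label{eq:slope}
D(y)\geq s,\ \ \ell_x(y)\geq-2\quad\Longrightarrow\quad D(y)\leq1/n,\ \ |\nabla\ell_x\cdot z|\leq C\|z\|_y.
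\end{equation}

Choose a maximal family $x_1,\dots,x_J$ in $\{D=s\}$ for which the sets $x_j+\epsilon M_{x_j}$ are disjoint. By Lemma~\ref{lem:geo}(a), the sets $x_j+10\epsilon M_{x_j}$ cover $\{D=s\}$. For small $\epsilon=\epsilon(d)$, \eqref{eq:slope} at $y=x_j$ then gives $\max_j\ell_{x_j}>-1$ on $\{D=s\}$. Put $\ell_j^*=\max\{\ell_{x_j},\ell_{x_j}\circ R_0\}$. Lemma~\ref{lem:geo}(d) and a comparison of volumes show that
\begin{equation}\label{eq:overlap}
\#\{j:\ell_j^*(y)\geq-2\}\leq C\qquad\text{whenever }D(y)\geq s.
\end{equation}

For $u\in[-2,-1]^J$, let $L_u=\bigcap_j\{\ell_j^*\leq u_j\}$. This set is convex and $R_0$-invariant. It contains $\{D\geq1/n\}$ and misses $\{D=s\}$, so it lies in $\{D>s\}$. It contains the cell of the mean of $P$, so $P(L_u)\geq c$. Also $|\partial_jP(L_u)|\leq2/n$.

Draw the $u_j$ independently with density $\pi_0(u)=2\sin^2(\pi u)$ on $[-2,-1]$, and then draw $Y_1,\dots,Y_n$ from $P_{L_u}$. The sample has density
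\[
\bar f(y_1,\dots,y_n)=\prod_if(y_i)\int_{u\geq\mu}\varpi(u)\,du,
\]
where
\[
\varpi(u)=P(L_u)^{-n}\prod_j\pi_0(u_j),\qquad\mu_j=\max\{-2,\max_i\ell_j^*(y_i)\}.
\]
Both $\varpi$, extended by zero, and $\bar f$ are Lipschitz with compact support. The derivative of the integral in $\mu_j$ is $\int_{u\geq\mu}\partial_j\varpi$. Hence the derivative of $\bar f$ along the flow has $L^1$ norm at most $\E|\sum_iS_i|$, where
\[
S_i=-(\xi\cdot\nabla\varphi)(Y_i)+\sum_{j:\ \mu_j=\ell_j^*(Y_i)}(\xi\cdot\nabla\ell_j^*)(Y_i)\,\partial_j\log\varpi(u).
\]
The flow preserves Lebesgue measure, so this also bounds the total variation distance.

Replacing $Y_i$ by $R_0Y_i$ preserves the joint law, changes the sign of $S_i$, and leaves the other summands unchanged. The $S_i$ are therefore orthogonal. The density of $(u,Y_i)$ is at most $Cf(y)\ind\{D(y)\geq s\}\prod_j\pi_0(u_j)$. Moreover, $|\partial_j\log\varpi|\leq|\pi_0'/\pi_0|(u_j)+C$, which is square integrable under $\pi_0$. By \eqref{eq:slope} and \eqref{eq:overlap},
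\[
\sum_i\E S_i^2\leq Cn\int_{D\geq s}(\xi\cdot\nabla\varphi)^2dP+Cn\int_{s\leq D\leq1/n}\|\xi(y)\|_y^2\,dP.
\]
By \eqref{eq:doubling}, this is at most $CI_n(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Since $R_0$ is isolated, there is a small $t>0$ such that $f\circ e^{t\xi}\neq f$ for all unit $\xi\in\mathcal T$. By compactness, the $L^1$ distance between these two functions is bounded below. For large $n$ the same holds for the Lipschitz function $f_n=f\min\{1,(\log_2nD)_+\}$, which converges to $f$ in $L^1$. Thus, for $\xi\in\mathcal T$,
\begin{equation}\label{eq:nondeg}
c_P|\xi|\leq\int|\xi\cdot\nabla f_n|\,dx\leq\int_{D\geq1/n}|\xi\cdot\nabla\varphi|\,dP+C\int_{E_{1/n}}\|\xi(x)\|_x\,dP.
\end{equation}
In particular, $I_n(\xi)\geq c_Pn|\xi|^2$ on $\mathcal T$.

Take any $\xi\in\mathcal T$ with $I_n(\xi)=\epsilon^2$, where $\epsilon$ is small and fixed. Then $|e^\xi-\id|\leq n^{-1/2}$. By Lemma~\ref{lem:layers},
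\[
\rho_n(e^{2\xi}R_0,R_0)\geq2\epsilon-C_Pn|\xi|^2\geq\epsilon.
\]
An estimator with error below $\epsilon/2$ with probability above $2/3$ throughout $\mathfrak N_n$ would put the two mixtures of Theorem~\ref{thm:lower} at distance at least $1/3$. This is impossible when $C\epsilon<1/3$.
\end{proof}

\section{An estimator based on extreme projections}\label{sec:est}

Split the data into six independent parts of equal size. By the observation after Lemma~\ref{lem:layers}, and because $\mathfrak N_n$ decreases with $n$, we may take each part $\aleph_1,\dots,\aleph_6$ to have size $n$. Ties are resolved by a fixed measurable rule. The estimator has three steps, which obtain in turn the rate $n^{-1/2}$, the second term of $I_n$, and its first term.

\subsection{A preliminary estimate}

Characteristic functions have long been used to measure asymmetry \cite{FM}. Let $\chi_X$ be that of $X$, regarded as an element of $L^2$ of the standard Gaussian measure. Put $G(R)=\|\chi_{RX}-\chi_X\|$, and let $\widehat G$ be its empirical version from $\aleph_1$. Select a minimizer of $\widehat G$ on $\{R\in\mathcal R:|R|\leq n,\ \widehat G(R)\leq n^{-1/3}\}$, and delete the open ball of radius $n^{-1/4}$ around it. Repeat until nothing remains.

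\begin{lemma}\label{lem:pilot}
An isolated axis $R_0$ has a neighborhood $\Theta_1$ with this property. For large $n$ and $(Q,R_Q)\in\mathfrak N_n$, with probability at least $1-\delta$, exactly one selected point $\widetilde R$ lies in $\Theta_1$, and $|\widetilde R-R_Q|\leq C_Pn^{-1/2}$. If $\mathcal U$ is finite, then with $P^n$-probability tending to one there is one selected point near each axis, and there are no others.
\end{lemma}

\begin{proof}
Isometries act unitarily on characteristic functions in this space. Hence $\sup|\widehat G-G|\leq2\|\widehat\chi_X-\chi_X\|$, whose second moment is at most $4/n$.

The map $R\mapsto\chi_{RX}$ is $C^1$, and its differential at $R_0$ is injective. Otherwise $t\mapsto\chi_{e^{t\xi}X}$ would have derivative zero at $t=0$ for some nonzero $\xi\in\mathcal T$. By the group property the derivative would vanish for all $t$, and every $e^{t\xi}R_0$ would be an axis.

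Since $\int(1+|x|)\,d|Q-P|\to0$ uniformly on $\mathfrak N_n$, the corresponding maps for $Q$ converge to this one in $C^1$. On a fixed neighborhood $\Theta_1$, the criterion of $Q$ therefore satisfies $G(R)\geq c_P|R-R_Q|$. With probability tending to one, the part of the level set in $\Theta_1$ contains $R_Q$ and lies within $C_Pn^{-1/3}$ of it. Exactly one of its points is selected, and $\widehat G(\widetilde R)\leq\widehat G(R_Q)$. Thus $c_P|\widetilde R-R_Q|\leq2\sup|\widehat G-G|$.

Finally, under $P$ the function $G$ is continuous, vanishes only on $\mathcal U$, and tends to $\sqrt2\|\chi_X\|$ at infinity. If $\mathcal U$ is finite, $G$ is bounded below outside any neighborhood of $\mathcal U$.
\end{proof}

Each selected point is refined separately. Until Section~\ref{sec:end}, the data come from a log-concave $P$ with axis $R_0$, and we condition on $\widetilde R$. We assume
\begin{equation}\label{eq:standing}
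f(x)\leq b_0e^{-|x|/b_0},\qquad|R_0|\leq b_0,\qquad\sqrt n\,|\widetilde R-R_0|\leq b_0.
\end{equation}
The constants $c_P$, $C_P$ and the meaning of ``large $n$'' now depend only on $d$, $\delta$ and $b_0$. All minimizations are over $\{R\in\mathcal R:|R-\widetilde R|\leq n^{-1/4}\}$, which contains $R_0$ for large $n$.

\subsection{Projection directions from convex hulls}

Fix the following constants, with $p$ an integer:
\[
\alpha=\frac1{4d+8},\quad\gamma=\frac\alpha8,\quad\theta=\frac\alpha{18},\quad p\geq4(\nu+3)+\frac2\theta,\quad r=d+p+1.
\]
Let $m$ be the largest power of two not exceeding $n/A_\delta$. The constant $A_\delta\geq4d$ depends only on $d$ and $\delta$ and is chosen in Proposition~\ref{prop:boundary}. Put $m_k=2^{-k}m$, and let $\bar k$ be the last index with $m_k\geq2r$.

For each level $0\leq k\leq\bar k$, take $d$ blocks of $m_k$ observations, all blocks being disjoint. Let $\mathcal F_k$ be the set of facets of the $d$ convex hulls. For a facet $F$, project its block on the outer normal of $F$. Let $H_F$ be the half-space on which the projection is at least its $r$th largest sample value. Almost surely, $H_F$ contains exactly $r$ points of the block.

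Let $\Sigma_F$ be the covariance matrix of these $r$ points, and put $|z|_F=|\Sigma_F^{-1/2}z|$. Let $\ell_F$ be the affine function equal to $0$ on $\partial H_F$ and to $1$ on $F$. Its values at the $r$ points lie in $[0,1]$, so $|\nabla\ell_F\cdot z|\leq|z|_F$. We add a last level $\bar k+1$ with one formal element $F$, for which $H_F=\RR^d$ and $\Sigma_F$ comes from $r$ further observations. The construction uses at most $n$ observations.

For $x\in\Omega$, let $\Lambda_F(x)$ be the least $\Lambda\geq1$ such that the $r$ points lie in $x+\Lambda M_x$ and $\Lambda^{-1}\|\cdot\|_x\leq|\cdot|_F\leq\Lambda\|\cdot\|_x$.

\begin{lemma}\label{lem:facets}
Let $x\in\Omega$ and $\tau=m_kD(x)$. For $k\leq\bar k$, each hull of level $k$ contains $x$ with probability at most $\tau$, and for $A\geq1$,
\begin{equation}\label{eq:facet1}
\E\sum_{F\in\mathcal F_k}\Lambda_F(x)^p\,\ind\{x\in H_F,\ A\leq P(H_F)/D(x)<2A\}\leq CA^C\tau^re^{-A\tau/2}.
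\end{equation}
For $k\leq\bar k+1$,
\begin{equation}\label{eq:facet2}
\E\sum_{F\in\mathcal F_k}\Lambda_F(x)^p\,\ind\{x\in H_F\}\leq C\tau^{-C}e^{-\tau/4}.
\end{equation}
\end{lemma}

\begin{proof}
If a hull contains $x$, its block meets a fixed half-space of mass $D(x)$ through $x$. This proves the first claim.

For \eqref{eq:facet1}, specify the $r$ points and the $d$ vertices among them. There are at most $Cm_k^r$ choices, and each determines $H_F$. The other points of the block avoid $H_F$ with probability at most $e^{-A\tau/2}$. The $r$ points lie in $\Gamma_{2A}(x)$, where the density in coordinates normalized at $x$ is at most $CA^2D(x)e^{-|z|/(CA)}$. After rescaling by $CA$, it remains to check that
\[
\int\Bigl(1+\max_i|z_i|+(\operatorname{tr}\Sigma^{-1})^{1/2}\Bigr)^pe^{-\sum_i|z_i|}\,dz_1\cdots dz_r<\infty,
\]
where $\Sigma$ is the covariance matrix of $z_1,\dots,z_r$. In the $r\times d$ data matrix, $r/(\Sigma^{-1})_{jj}$ is the squared distance from column $j$ to the span of the other columns and the constant vector. That span has codimension at least $r-d>p$, so the integral is finite.

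Summing over $A=1,2,4,\dots$ gives \eqref{eq:facet2} for $k\leq\bar k$. At the last level, $\tau\asymp D(x)$, and the same integral applies with $\Gamma_{1/D(x)}(x)=\RR^d$.
\end{proof}

\subsection{The boundary term}

Construct the facets from $\aleph_2$, and define the convex $C^1$ functions
\[
V_k=\Bigl(1+\sum_{F\in\mathcal F_k}(\ell_F)_+^2\Bigr)^{1/2},\qquad V=\sum_{k=0}^{\bar k}2^{-\gamma k}V_k.
\]
The square root keeps the gradient under control where many half-spaces overlap. With $\aleph_3=\{X_1,\dots,X_n\}$, let $\bar R$ minimize
\[
\Phi(R)=\sum_{i=1}^n\bigl\{V(RX_i)-\nabla V(X_i)\cdot R\widetilde RX_i\bigr\}+n|R-\widetilde R|^2.
\]
We measure its error in the norm
\[
N(\xi)^2=n\sum_{k=0}^{\bar k}2^{-\gamma k}J_{1/m_k}(\xi).
\]
From now on write $t=t(x)=mD(x)$ and $w(t)=\min\{t^{\nu+1},t^{-\gamma}\}$. Summing \eqref{eq:doubling} over layers, and using \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:N}
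n\int w(t)\beta_\xi^2\,dP\leq CN(\xi)^2,\qquad
\beta_\xi^2\leq C\frac mn\max\{t^{-\nu-1},t^{\gamma-1}\}N(\xi)^2.
\end{equation}

We shall repeatedly pass from fixed $\xi$ to all $\xi$. Suppose a random linear form satisfies $\E|S(\xi)|\leq\|\xi\|$ for some norm on the affine maps. Then $\E\sup_{\xi\neq0}|S(\xi)|/\|\xi\|\leq C$, as one sees by expanding in the axes of the John ellipsoid of that norm. The same holds for bilinear forms.

\begin{proposition}\label{prop:boundary}
For a suitable $A_\delta$ and large $n$, with probability at least $1-\delta$, every affine $R$ satisfies
\begin{equation}\label{eq:growth}
\Phi(R)-\Phi(R_0)\geq N(\xi)+\sqrt n\,|\xi|-C_P,\qquad\xi=RR_0-\id.
\end{equation}
\end{proposition}

\begin{proof}
Put $Y_i=R_0X_i$, which again has law $P$. Then $\Phi(R)-\Phi(R_0)=\mathcal B(\xi)+S(\xi)+\mathcal E(\xi)$, where
\begin{align*}
\mathcal B(\xi)&=\sum_i\bigl\{V(Y_i+\xi(Y_i))-V(Y_i)-(\xi\cdot\nabla V)(Y_i)\bigr\},\\
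S(\xi)&=\sum_i\bigl\{(\xi\cdot\nabla V)(Y_i)-(\xi\cdot\nabla V)(X_i)\bigr\},\\
\mathcal E(\xi)&=\sum_i\nabla V(X_i)\cdot\bigl\{\xi(X_i)-\xi(R_0\widetilde RX_i)\bigr\}+n|R-\widetilde R|^2-n|R_0-\widetilde R|^2.
\end{align*}

\emph{The terms $S$ and $\mathcal E$.} Let $y$ be a deepest point of a half-space $H$ of positive mass. By \eqref{eq:grun}, $H\subseteq\Gamma_e(y)$ and $P(H)<4D$ on $B_y$. Lemma~\ref{lem:geo}(c) and \eqref{eq:aff} give, for real affine $h$ and $j=1,2$,
\[
\int_H|h|^j\,dP\leq C\int_{H\cap B_y}|h|^j\,dP\leq C\int_{H\cap\{P(H)<4D\}}|h|^j\,dP.
\]
Apply this with $H=H_F$ and $h=\nabla\ell_F\cdot\xi$, and use \eqref{eq:facet1} with $A=1,2$:
\[
\E\sum_{F\in\mathcal F_k}\int_{H_F}|\nabla\ell_F\cdot\xi|^j\,dP\leq C\int(m_kD)^re^{-m_kD/2}\|\xi(x)\|_x^j\,dP.
\]
By Lemma~\ref{lem:layers}, the right side is at most $CJ_{1/m_k}(\xi)$ for $j=2$, and at most $C_P|\xi|$ for $j=1$. The Cauchy--Schwarz inequality gives $(\xi\cdot\nabla V_k)^2\leq\sum_F\ind_{H_F}(\nabla\ell_F\cdot\xi)^2$. Since the weights $2^{-\gamma k}$ are summable,
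\[
n\,\E\int(\xi\cdot\nabla V)^2dP\leq CN(\xi)^2,\qquad\E\int(1+|x|)|\nabla V|\,dP\leq C_P.
\]
Given $V$, the summands of $S$ are independent and centered. Also, by \eqref{eq:standing}, $|\xi(x)-\xi(R_0\widetilde Rx)|\leq b_0n^{-1/2}|\xi|(1+|x|)$. With probability at least $1-\delta/2$ we therefore have, for all $\xi$,
\begin{equation}\label{eq:SE}
|S(\xi)|\leq C_\delta N(\xi),\qquad\mathcal E(\xi)\geq c_Pn|\xi|^2-C_P\geq\sqrt n\,|\xi|-C_P.
\end{equation}
The constant $C_\delta$ does not depend on $A_\delta$.

\emph{Curvature at a point.} Let $\epsilon>0$ be small and $y\in E_{\epsilon/m_k}$. We claim that, with probability at least $1-C\epsilon$,
\begin{equation}\label{eq:curv}
V_k(y+z)-V_k(y)-\nabla V_k(y)\cdot z\geq c_\epsilon\|z\|_y^2\qquad\text{for all }\|z\|_y\leq c_\epsilon.
\end{equation}
Normalize at $y$. By Lemma~\ref{lem:facets}, outside an event of probability $C\epsilon$, none of the $d$ hulls contains $y$, and $\sum_{F:\,y\in H_F}\Lambda_F(y)^p\leq C_\epsilon$. The $j$th hull then has a facet $F_j$ with $\ell_{F_j}(y)>1$. At most $C_\epsilon$ facets have $y\in H_F$, and each of them has $\ell_F(y)\leq C_\epsilon$ and $c_\epsilon\leq|\nabla\ell_F|\leq C_\epsilon$.

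The vertices of these facets lie in a ball of radius $C_\epsilon$, on which $m_kf\leq C_\epsilon$. Fix a unit vector $z$, and consider the $d$-tuples in this ball that span a hyperplane whose unit normal $v$ has $|v\cdot z|\leq u$. Their Lebesgue measure does not depend on $z$ and tends to zero with $u$. Apply this to the $j$th block, conditionally on the earlier blocks, with $z$ orthogonal to $\nabla\ell_{F_1},\dots,\nabla\ell_{F_{j-1}}$. Outside a further event of probability $d\epsilon$, each $\nabla\ell_{F_j}$ is at distance at least $c_\epsilon$ from the span of its predecessors. Hence $\sum_j(\nabla\ell_{F_j}\cdot z)^2\geq c_\epsilon|z|^2$ for all $z$.

Removing from $V_k$ the facets with $y\notin H_F$ lowers it, and keeps its value and gradient at $y$. The function $a\mapsto(1+|a|^2)^{1/2}$ has Hessian at least $(1+|a|^2)^{-3/2}$ times the identity, and its gradient is nonnegative on the positive orthant. Apply this to the vector of the remaining $(\ell_F)_+$. When $y$ is replaced by $y+z$, each coordinate increases by at least $\nabla\ell_F\cdot z$, with equality for $F_1,\dots,F_d$ if $|z|\leq c_\epsilon$. This proves \eqref{eq:curv}.

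\emph{The term $\mathcal B$.} In this paragraph replace $\|\cdot\|_y$ by the norm of its John ellipsoid, which costs a factor $\sqrt d$. The quadratic form
\[
\sum_i\sum_k2^{-\gamma k}\ind\{Y_i\in E_{\epsilon/m_k}\}\|\xi(Y_i)\|_{Y_i}^2
\]
has a mean $N_\epsilon(\xi)^2$ lying between $c_\epsilon N(\xi)^2$ and $C_\epsilon N(\xi)^2$, by \eqref{eq:doubling}. By \eqref{eq:N}, on these layers $\|\xi(y)\|_y^2\leq C_\epsilon(m/n)N_\epsilon(\xi)^2$. Apply Chebyshev's inequality to the entries of the form in an $N_\epsilon$-orthonormal basis. With probability at least $1-C_\epsilon m/n$, the form is at least $\frac34N_\epsilon^2$.

In the same basis, the summands for which \eqref{eq:curv} fails at $Y_i$ have total expected trace at most $C\epsilon$. With probability at least $1-C\epsilon$, they contribute at most $\frac14N_\epsilon^2$. On both events,
\[
\mathcal B(\xi)\geq c_\epsilon N(\xi)^2\qquad\text{whenever }N(\xi)^2\leq c_\epsilon n/m.
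\]
First choose $\epsilon$ with $C\epsilon\leq\delta/4$. Next put $\rho=(C_\delta+1)/c_\epsilon$. Finally choose $A_\delta$ so that $C_\epsilon/A_\delta\leq\delta/4$ and $\rho^2\leq c_\epsilon A_\delta$. The function $\mathcal B$ is convex and nonnegative, and vanishes at $0$. Its lower bound on $\{N=\rho\}$ therefore gives $\mathcal B(\xi)\geq(C_\delta+1)(N(\xi)-\rho)$ for every $\xi$. Together with \eqref{eq:SE}, this proves \eqref{eq:growth}.
\end{proof}

\subsection{The Fisher term}

We estimate $\psi=\ind\{t\geq1\}\nabla\varphi$ by a mean shift \cite{FH}, using windows shaped by the facets. Construct new facets from $\aleph_4$. For $x\in\RR^d$, let $k(x)$ be the least level containing a facet with $x\in H_F$, and choose such a facet $F$. Put $h=2^{-\alpha k(x)}$. Let $\bar x$ be the mean of the points of $\aleph_5$ in the window $\{y:|y-x|_F\leq h\}$, and set
\[
\widehat\psi(x)=-(d+2)h^{-2}\Sigma_F^{-1}(\bar x-x).
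\]
If the window is empty, or if $k(x)<k_0$, set $\widehat\psi(x)=0$ instead. Here $k_0=k_0(d)\geq1$ is chosen below. In particular, $\widehat\psi=0$ outside $\Omega$. For $x\in\Omega$, put
\[
\Delta(x)=\sup_{z\in M_x}|(\widehat\psi(x)-\psi(x))\cdot z|.
\]

\begin{lemma}\label{lem:score}
For a suitable $k_0$, we have $\langle\E\Delta^4\rangle_x\leq C\min\{t^p,t^{-4\gamma}\}$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_F(x)$, $\tau=2^{-k(x)}t$ and $T=\max\{\tau,1/\tau\}$. If $k(x)=k\geq k_0$, then $x$ lies in the hulls of the $k_0$ preceding levels. By Lemma~\ref{lem:facets}, this event has probability at most $C(2^{-k}t)^{k_0}$, and it is independent of level $k$. Take $k_0$ larger by $p$ than the exponent in \eqref{eq:facet2}. Then
\begin{equation}\label{eq:level}
\E\bigl[\Lambda^p\ind\{k(x)=k\}\bigr]\leq C\min\{2^{-k}t,2^k/t\}^p,\qquad k\geq k_0.
\end{equation}
We always have $\Delta\leq C\Lambda/h$. If $t<1$, then $\Delta=0$ on $\{k(x)<k_0\}$, so
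\[
\E\Delta^4\leq C\sum_k2^{4\alpha k}(2^{-k}t)^p\leq Ct^p.
\]

Now let $t\geq1$. On $\{k(x)<k_0\}$ we have $\Delta\leq1$, and this event has probability at most $C/t$ by \eqref{eq:facet2}. By \eqref{eq:level}, the event $\{k(x)\geq k_0,\ \Lambda T>t^\theta\}$ contributes at most $Ct^{4\alpha-\theta(p-5)}\leq C/t$ to $\E\Delta^4$. On the remaining event,
\[
h\Lambda\leq u:=t^{\theta-\alpha}\leq1,\qquad\Lambda/h\leq t^{2\alpha}.
\]
Condition on $\aleph_4$, and map the window onto the unit ball by $z=\Sigma_F^{-1/2}(y-x)/h$. The density there is proportional to $\exp(-v\cdot z-a(z))$, where $v=h\Sigma_F^{1/2}\nabla\varphi(x)$, $|v|\leq h\Lambda$ and $0\leq a\leq\omega(x,h\Lambda)$. Its mean is
\[
-\frac v{d+2}+O\bigl((h\Lambda)^2+\omega(x,h\Lambda)\bigr).
\]
The bias therefore contributes at most $Ct^{2\theta}(u+\omega(x,u)/u)$ to $\Delta$. By \eqref{eq:omega}, the average of its fourth power over a cell is at most $Ct^{8\theta}u=Ct^{-4\gamma}$.

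The expected number of observations in the window is at least $ct(h/\Lambda)^d$. The sampling error, including the event of an empty window, thus contributes at most $C(\Lambda/h)^{4+2d}t^{-2}\leq C/t$ to $\E\Delta^4$.
\end{proof}

With $\aleph_6=\{X_1,\dots,X_n\}$, define
\begin{gather*}
Z(\xi)=\sum_i\bigl\{(\xi\cdot\widehat\psi)(\bar RX_i)-(\xi\cdot\widehat\psi)(X_i)\bigr\},\\
\widehat{\mathcal I}(\xi,\zeta)=\sum_i(\xi\cdot\widehat\psi)(X_i)\,(\zeta\cdot\widehat\psi)(X_i).
\end{gather*}
The final estimate $\widehat R$ minimizes
\begin{equation}\label{eq:final}
2Z(\eta_R)+\widehat{\mathcal I}(\eta_R,\eta_R)+\{\Phi(R)-\Phi(\bar R)\}^2,\qquad\eta_R=R\bar R-\id.
\end{equation}
The set $\widehat{\mathcal U}_n$ consists of the estimates obtained from all the selected points.

\begin{proposition}\label{prop:final}
Under \eqref{eq:standing}, for large $n$ and with probability at least $1-2\delta$, the error $\xi=\widehat RR_0-\id$ satisfies $I_n(\xi)+n|\xi|^2\leq C_P$.
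\end{proposition}

\begin{proof}
Condition on $\aleph_2$ and $\aleph_3$, and assume \eqref{eq:growth}. Let $g=R_0\bar R=\id+\eta$, so that $\eta=\eta_{R_0}$. Since $\bar R$ minimizes $\Phi$,
\[
N(g^{-1}-\id)+\sqrt n\,|\bar R-R_0|\leq C_P,\qquad0\leq\Phi(R_0)-\Phi(\bar R)\leq C_P.
\]
As $g=R_0g^{-1}R_0$ and $P$ is $R_0$-invariant, $N(\eta)=N(g^{-1}-\id)$. The density of $\bar RX$ is $f\circ g$.

\emph{Expansion of the density.} Define $\Xi$ on $\Omega$ by $f\circ g=f\cdot(1-\eta\cdot\psi+\Xi)$. We claim that
\begin{equation}\label{eq:expand}
f\circ g\leq C_P\max\{1,t^{-2}\}f,\qquad\langle\Xi^2\rangle_x^{1/2}\leq C_P\max\{t^{-2},t^{-\gamma}\}\beta_\eta(x).
\end{equation}
By \eqref{eq:N}, there is a constant $t_1=C_P\geq1$ such that $\beta_\eta$ and $\beta_{g^{-1}-\id}$ are at most $\kappa$ wherever $t\geq t_1$. At such points, $gx$ and $g^{-1}x$ lie in $B_x$, and $|\Xi|\leq C(\beta_\eta^2+\omega(x,\beta_\eta))$. By \eqref{eq:omega}, their contribution to $\langle\Xi^2\rangle_x$ is at most $C\beta_\eta(x)^3$. By \eqref{eq:N}, this is at most $C_Pt^{-2\gamma}\beta_\eta(x)^2$.

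If $t(x)<t_1$, choose a half-space $H\ni x$ of mass $3t_1/m$. By \eqref{eq:grun}, it contains a point $y$ with $t(y)=t_1$. Any $z\in gH$ with $t(z)\geq t_1$ has $g^{-1}z\in B_z\cap H$, and hence $D(z)\leq\frac54P(H)$. By \eqref{eq:grun}, $P(gH)\leq Ct_1/m$, so $gx\in\Gamma_C(gy)$. Two applications of Lemma~\ref{lem:geo}(c), together with \eqref{eq:lip}, give
\[
f(gx)\leq Cf(gy)\leq Cf(y)\leq C(t_1/t)^2f(x).
\]
Use this bound when $\beta_\eta(x)>1$, and \eqref{eq:lip} otherwise. In both cases $|\Xi(x)|\leq C_Pt^{-2}\beta_\eta(x)$. This proves \eqref{eq:expand}.

\emph{The statistics $Z$ and $\widehat{\mathcal I}$.} Put
\[
\mathcal I(\xi,\zeta)=n\int(\xi\cdot\psi)(\zeta\cdot\psi)\,dP,\qquad\mathcal K(\xi)^2=\mathcal I(\xi,\xi)+N(\xi)^2+n|\xi|^2.
\]
By Lemma~\ref{lem:layers}, $I_n\leq C_\delta\mathcal K^2$ and $\mathcal K(\xi)\leq C_Pn|\xi|$. Let $W=\Delta+\ind\{t\geq1\}$, so that $|\xi\cdot\widehat\psi|\leq W\beta_\xi$. Separating the conditional mean and variance given $\widehat\psi$, we obtain
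\begin{align*}
\E|\widehat{\mathcal I}(\xi,\zeta)-\mathcal I(\xi,\zeta)|&\leq n\int\E(2\Delta+\Delta^2)\,\beta_\xi\beta_\zeta\,dP\\
&\quad+\Bigl(n\int\E W^4\,\beta_\xi^2\beta_\zeta^2\,dP\Bigr)^{1/2},\\
\E|Z(\xi)+\mathcal I(\xi,\eta)|&\leq n\int\bigl(\beta_\eta\,\E\Delta+|\Xi|\,\E W\bigr)\beta_\xi\,dP\\
&\quad+C_P\Bigl(\mathcal I(\xi,\xi)+n\int\max\{1,t^{-2}\}\,\E\Delta^2\,\beta_\xi^2\,dP\Bigr)^{1/2}.
\end{align*}
Average each integrand over cells using \eqref{eq:avg}, and apply H\"older's inequality, Lemma~\ref{lem:score} and \eqref{eq:expand}. In the second integrand, also use the pointwise bound in \eqref{eq:N} for $\beta_\zeta^2$. Since $p\geq4(\nu+3)$, the four cell averages are at most $C_Pw(t)$ times
\[
\beta_\xi\beta_\zeta,\qquad\beta_\xi^2N(\zeta)^2,\qquad\beta_\xi\beta_\eta,\qquad\beta_\xi^2,
\]
respectively. By \eqref{eq:N}, the two expectations are at most $C_PN(\xi)N(\zeta)$ and $C_P\mathcal K(\xi)$. Hence, with probability at least $1-\delta$, every affine $\zeta$ satisfies
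\begin{equation}\label{eq:ZI}
|Z(\zeta)+\widehat{\mathcal I}(\zeta,\eta)|\leq C_P\mathcal K(\zeta),\qquad\mathcal I(\zeta,\zeta)\leq\widehat{\mathcal I}(\zeta,\zeta)+C_PN(\zeta)^2.
\end{equation}

\emph{Conclusion.} Let $\xi=(\widehat R-R_0)\circ R_0$ and $\zeta=\eta_{\widehat R}-\eta=(\widehat R-R_0)\circ\bar R$. Then $|\zeta-\xi|\leq C_Pn^{-1/2}|\xi|$, so $\mathcal K(\zeta-\xi)\leq C_P\sqrt n\,|\xi|$. Put
\[
\Upsilon^2=\widehat{\mathcal I}(\zeta,\zeta)+\bigl(N(\xi)+\sqrt n\,|\xi|\bigr)^2.
\]
The second bound in \eqref{eq:ZI} gives $\mathcal K(\zeta)+\mathcal K(\xi)\leq C_P\Upsilon$. Comparing \eqref{eq:final} at $\widehat R$ and at $R_0$, and using \eqref{eq:growth}, we get
\[
\widehat{\mathcal I}(\zeta,\zeta)+\bigl(N(\xi)+\sqrt n\,|\xi|-C_P\bigr)_+^2\leq C_P+2|Z(\zeta)+\widehat{\mathcal I}(\zeta,\eta)|.
\]
By the first bound in \eqref{eq:ZI}, $\Upsilon^2\leq C_P(1+\Upsilon)$. Thus $\Upsilon\leq C_P$, and $\mathcal K(\xi)\leq C_P$.
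\end{proof}

\subsection{Uniformity over the neighborhood}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
Refinement moves a selected point by at most $n^{-1/4}$. So Lemma~\ref{lem:pilot} gives (iii), and also the uniqueness in (i) for a smaller neighborhood $\Theta$. It further shows that \eqref{eq:standing} holds for $(Q,R_Q)$ with probability at least $1-\delta$, with one constant $b_0$ for all of $\mathfrak N_n$. Let a superscript indicate the law used to compute a quantity. By Proposition~\ref{prop:final}, with probability at least $1-3\delta$,
\[
I_n^Q(\xi)+n|\xi|^2\leq C_P,\qquad\xi=(\widehat R-R_Q)\circ R_Q.
\]

Let $Q$ be the image of $P_L$ under $g$, and let $O_g$ be the linear part of $g$. Then $I_n^Q(\xi)=I_n^{P_L}(O_g^{-1}\xi\circ g)$. The map $O_g^{-1}\xi\circ g$ differs from $(\widehat R-R_Q)\circ R_0$ by at most $C_P/n$. By Lemma~\ref{lem:layers}, this difference is bounded in the norm $I_n^{1/2}$. It remains to prove that $I_n\leq CI_n^{P_L}$.

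For large $n$, $P(L)\geq1/2$. If $D(x)\geq2/n$, then $B_x\subseteq L$, so $\kappa M_x\subseteq M_x^{P_L}\subseteq M_x$. At such points the two scores agree, and $D^{P_L}(x)\asymp D(x)$ by Lemma~\ref{lem:geo}(b). For a large constant $C_2$, the region $\{D\geq C_2/n\}$ therefore lies in $\{D^{P_L}\geq1/n\}$. Also $E_{C_2/n}$ is covered by boundedly many layers of $P_L$, all at depth of order $1/n$. Applying \eqref{eq:doubling} to both laws gives $I_n\leq CI_n^{P_L}$. Replace $\delta$ by $\delta/3$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} determines rates. We have not optimized the constants or the sample splitting, and we make no claim about performance at moderate $n$. The estimator depends on $\delta$ through $A_\delta$. Log-concavity is used throughout, so non-convex regions such as the lung images of \cite{CFHN} are not covered.
\end{remark}

\section{Examples}\label{sec:ex}

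In this section $R_0$ is isolated, $\xi\in\mathcal T$, $n$ is large, and implicit constants may depend on $P$. The error $\widehat RR_0-\id$ in Proposition~\ref{prop:final} lies within $O(1/n)$ of $\mathcal T$. By Lemma~\ref{lem:layers}, it is therefore enough to compute $I_n$ on $\mathcal T$. By \eqref{eq:doubling}, it is enough to know $D$ up to constants, which Lemma~\ref{lem:geo}(b) provides.

\medskip
\noindent\textbf{Scenario 1: Gaussian laws.} Here $\|z\|_x\leq C_P(1+|x|)|z|$. With \eqref{eq:nondeg}, this gives $I_n(\xi)\asymp n|\xi|^2$. The rate is $n^{-1/2}$.

\medskip
\noindent\textbf{Scenario 2: uniform laws on convex bodies.} The first term of $I_n$ vanishes. By \eqref{eq:nondeg} and the Cauchy--Schwarz inequality, $I_n(\xi)\geq c_Pn|\xi|^2/P(E_{1/n})$. The bound $P(D\leq s)\leq Cs^{2/(d+1)}$ for uniform laws on convex bodies (see \cite{BL}) then gives
\[
c_Pn^{(d+3)/(d+1)}|\xi|^2\leq I_n(\xi)\leq C_Pn^2|\xi|^2.
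\]
Thus $n^{-1/2}$ is suboptimal for every convex body. The slowest possible rate coincides with the minimax rate for the volume \cite{Gayraud,BR}.

For a polytope, consider points at distance $w$ from a fixed compact part of the relative interior of a facet with unit normal $v$. There $D\asymp w$ and $\|\xi(x)\|_x\geq|\xi(x)\cdot v|/w$. A nonzero $\xi\in\mathcal T$ cannot be tangent to all facets, since its flow would then preserve the polytope. Integrating over $w\asymp1/n$ gives $I_n(\xi)\asymp n^2|\xi|^2$. The rate is $1/n$.

\medskip
\noindent\textbf{Scenario 3: densities vanishing at the boundary.} Let $f$ be proportional to $(1-x^\top\Sigma^{-1}x)_+^a$, where $a>0$ and $\Sigma$ has distinct eigenvalues. At distance $w$ from the boundary, $M_x$ has width of order $w$ in the normal direction and $\sqrt w$ in the tangential directions. Depth $1/n$ therefore corresponds to $w_n=n^{-2/(d+1+2a)}$. For unit $\xi$, the two terms of $I_n$ have orders $n\int_{w_n}^1w^{a-2}\,dw$ and $nw_n^{a-1}$. The rate is
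\[
n^{-\frac{d+3}{2(d+1+2a)}}\quad(a<1),\qquad(n\log n)^{-1/2}\quad(a=1),\qquad n^{-1/2}\quad(a>1).
\]
For $a<1$, this is polynomially slower than the two-point rate $n^{-1/(1+a)}$ for a known density. For $a\geq1$ the first term of $I_n$ dominates, whereas in Scenario~2 only the second is present. Neither term can be omitted.

\medskip
\noindent\textbf{Scenario 4: from the disc to the square.} Let $P$ be uniform on $\{|x_1|^b+|x_2|^b\leq1\}$, $b>2$, and consider the axis $x_1=0$. Its offset and its angle correspond to $\xi_1=(1,0)^\top$ and $\xi_2=(-x_2,x_1)^\top$. The symmetry $x_2\mapsto-x_2$ gives $I_n(a_1\xi_1+a_2\xi_2)\asymp a_1^2I_n(\xi_1)+a_2^2I_n(\xi_2)$.

Take a point near $(1,0)$, at height $y$ and at distance $w$ from the boundary. There $M_x$ has normal width of order $w$ and tangential length $l$, where $l^2(|y|+l)^{b-2}\asymp w$. Solving $wl\asymp1/n$ gives
\[
w_n(y)\asymp n^{-2/3}\max\{|y|,n^{-1/(b+1)}\}^{(b-2)/3}.
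\]
The normal components of $\xi_1$ and $\xi_2$ have orders $1$ and $|y|$. The tangential components contribute $O(n)$, and the rest of the boundary contributes no larger order than this arc. Hence
\[
I_n(\xi_1)\asymp n\int_0^1\frac{dy}{w_n(y)},\qquad I_n(\xi_2)\asymp n\int_0^1\frac{y^2\,dy}{w_n(y)}.
\]
Table~\ref{tab:rates} lists the resulting rates. The estimator of Theorem~\ref{thm:main} attains all of them without knowing $b$, or that the law is uniform.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
&threshold $b^*$&$2<b<b^*$&$b=b^*$&$b>b^*$\\
\hline
offset&$5$&$n^{-5/6}$&$n^{-5/6}(\log n)^{-1/2}$&$n^{-b/(b+1)}$\\
angle&$11$&$n^{-5/6}$&$n^{-5/6}(\log n)^{-1/2}$&$n^{-(b-1)/(b+1)}$\\
\hline
\end{tabular}
\caption{Local minimax rates for a coordinate axis of the planar $\ell_b$ ball.}
\label{tab:rates}
\end{table}

\end{document}
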